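# Relaxation of Crack Shape Control in Elastic Bodies: All Limits of a Nonpenetrating Crack

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a clamped, homogeneous, linearly elastic plane body with one smooth frictionless crack whose faces may not penetrate each other. The crack converges uniformly to a given smooth graph, without having to be a graph itself, and the loads vanish near this graph. We determine all limit problems. They are given exactly by the nonnegative, convex, lower semicontinuous, positively 2-homogeneous energies of the displacement jump, local or not, that forbid a negative total opening. Thus only one scalar inequality remains of the nonpenetration condition. For a single load we describe all reachable states, and we reach them by cracks of bounded length. This gives the relaxation of the problem of controlling the energy release rate by the crack shape. For an isotropic body and a sufficiently short fixed straight piece at the tip, the release rate at that tip can be made arbitrarily small.

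**Keywords** Crack shape · Nonpenetration condition · Variational inequality · Relaxation · Energy release rate · Control problem

## 1 Introduction

Crack control asks how far the energy release rate can be changed by a choice of forces, materials or geometry. Control by forces goes back to Destuynder [1]; see also [2]. A relaxed problem for the distribution of two materials in anti-plane shear was obtained in [3]. The shape of a nonpenetrating crack was used as the control by Hömberg and Khludnev [4] and by Khludnev, Leugering and Specovius-Neugebauer [5]; the underlying model is presented in [6]. In [5, Sect. 5] the cracks are graphs with fixed ends and a fixed straight piece at the tip. They range over a bounded, weakly closed subset of $H^2$, and a safest shape is shown to exist. The bound makes maximizing sequences converge in $C^1$, so that the contact condition passes to the limit. It leaves open what the shape can achieve when the normals are not forced to converge.

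For traction-free faces, small perturbations achieve nothing: the plane problem is stable under Hausdorff convergence of connected cracks to an arc [7]. We show that nonpenetrating cracks behave in the opposite way. Let smooth simple arcs converge uniformly to a smooth graph $\gamma$, and let the loads vanish near $\gamma$. Along a subsequence, the limit energy contains an additional term $\Psi([u])$ depending on the jump of the displacement. The functional $\Psi$ is nonnegative, convex, lower semicontinuous and positively 2-homogeneous, and it is infinite when $\int_\gamma[u]\cdot\nu<0$. Our main result, Theorem 5.1, says that *every* such functional occurs. A single frictionless crack can therefore imitate intact material, a layer of springs, a crack filled with fluid, or a mechanism linking distant parts of the faces. It can also imitate overlapping faces.

The closest earlier results are of three kinds. First, roughness turns slip conditions into adherence or into local friction-type laws [8, 9], and Lemma 3.1 below is a unilateral version of this effect. Periodic layers with contact and rough Signorini-type interfaces are homogenized in [10, 11]. Second, Almi, Davoli and Friedrich [12] showed that the contact condition can be lost when deformations satisfying the Ciarlet–Nečas condition are linearized, because a thin strip can be moved far away. We also use thin strips with large displacements, but our fields satisfy the linear contact condition exactly, and our limits are limits of equilibria. Third, Camar-Eddine and Seppecher [13] found the closure of three-dimensional elasticity functionals under changes of the material, and their theorem is the model for our question. Sliding mechanisms as elements of composites appear in [14]. In the present problem the material is fixed and only one plane curve varies. To our knowledge, its limits have not been characterized before.

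Section 2 contains the formulation and a compactness lemma. In Sect. 3 we replace a system of cracks by one smooth arc. Section 4 contains the main construction, a closed chain of thin sliding wedges. The limit laws are identified in Sect. 5, and the control problem is treated in Sect. 6.

## 2 Formulation of the Equilibrium Problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary $\Gamma$. Let $A$ be a constant, symmetric, positive definite elasticity tensor, $\varepsilon(v)$ the strain of a displacement $v$, and $\sigma(v)=A\varepsilon(v)$.

A *crack system* $S\subset\Omega$ is a finite union of compact smooth simple arcs that meet only at their ends, and there at nonzero angles. Its length is $|S|$. We write $[v]=v^+-v^-$, where the unit normal $\nu$ points to the positive face, and put
$$H(S)=\{v\in H^1(\Omega\setminus S)^2\mid v=0\text{ on }\Gamma\},\qquad K(S)=\{v\in H(S)\mid [v]\cdot\nu\ge0\text{ on }S\}.$$
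Strains are computed off $S$. They are regarded as elements of the space $\mathcal E$ of symmetric tensor fields in $L^2(\Omega)$, with scalar product $(e,e')=\int_\Omega Ae:e'$ and norm $\|\cdot\|$. We set $B(u,v)=(\varepsilon(u),\varepsilon(v))$.

The set $\Omega\setminus S$ is a finite union of Lipschitz domains. Hence a field in $H^1_{\rm loc}(\Omega\setminus S)^2$ with strain in $\mathcal E$ belongs to $H^1(\Omega\setminus S)^2$. Korn's inequality holds on each component up to a rigid motion, and this motion is not needed if the component is clamped along $\Gamma$. The divergence theorem gives
$$\int_S[v]\cdot\nu=-\int_\Omega\operatorname{tr}\varepsilon(v),\qquad v\in H(S).\tag{1}$$

For a finite set $F\subset\Omega$ there are smooth functions $0\le\chi_k\le1$, equal to $0$ near $F$ and to $1$ at distance greater than $1/k$ from $F$, such that
$$\chi_kv\to v\quad\text{in }H^1(\Omega\setminus S)^2\qquad\forall v\in H(S).\tag{2}$$
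Indeed, near a point of $F$, taken as the origin, let $\chi_k$ be a fixed smooth transition function of $\log(k^2|x|)/\log k$. Then $|\nabla\chi_k|\le c/(|x|\,|\log|x||)$, and (2) follows from the logarithmic Hardy inequality on each Lipschitz piece.

The reference crack $\gamma\subset\Omega$ is the graph of $\varphi\in C^\infty[0,1]$, and $H=H(\gamma)$. Fix $\mu\in[0,1)$ and put $b=1-\mu$. The part $\gamma_0$ of $\gamma$ over $[0,b]$ will be varied. The part $\gamma_1$ over $[b,1]$ is kept, and $\gamma_1=\emptyset$ if $\mu=0$.

An *admissible crack* is a smooth simple arc $\gamma'\subset\Omega$ with the same ends as $\gamma$ and with terminal part $\gamma_1$. We put
$$d(\gamma',\gamma)=\inf_X\ \max_{0\le t\le b}|X(t)-(t,\varphi(t))|,$$
where $X$ runs over the parametrizations of $\overline{\gamma'\setminus\gamma_1}$. We write $\gamma^n\to\gamma$ if $d(\gamma^n,\gamma)\to0$. Constants denoted by $c_\gamma$ depend only on $\gamma$.

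Throughout, a *load* is a field $f\in L^2(\Omega)^2$ that vanishes near $\gamma$. The equilibrium $u=u(\gamma')$ is the unique minimizer over $K(\gamma')$ of
$$\Pi(v)=\tfrac12B(v,v)-\int_\Omega f\cdot v.$$
Equivalently,
$$u\in K(\gamma'),\qquad B(u,v-u)\ge\int_\Omega f\cdot(v-u)\quad\forall v\in K(\gamma').\tag{3}$$
This is the weak form of $-\operatorname{div}\sigma(u)=f$ with the crack conditions
$$[u]\cdot\nu\ge0,\quad[\sigma_\nu]=0,\quad\sigma_\nu\le0,\quad\sigma_\tau=0,\quad\sigma_\nu\,[u]\cdot\nu=0.$$

Let $\mathcal C(S)$ be the closure of $\varepsilon(K(S))$ in $\mathcal E$, and let $P_C$ denote the projection onto a closed convex cone $C$. Choose a thin smooth closed neighborhood $N$ of $\gamma$ on which $f=0$. By Korn's inequality in $\Omega\setminus N$, there is $g_f\in\mathcal E$, vanishing on $N$, such that $\int f\cdot v=(g_f,\varepsilon(v))$ whenever $S\subset N$ and $v\in H(S)$. Thus
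$$\varepsilon(u(\gamma'))=P_{\mathcal C(\gamma')}g_f\qquad\text{if }\gamma'\subset N.\tag{4}$$

For closed convex cones we write $C_n\to C$ if $\operatorname{dist}(e,C_n)\to\operatorname{dist}(e,C)$ for all $e\in\mathcal E$. It is enough to check this on a countable dense set, so diagonal arguments are allowed. The upper and lower bounds for the distances follow, respectively, from Mosco's conditions:

- **(M1)** Every element of $C$ is a strong limit of elements of $C_n$.
- **(M2)** Every weak limit of elements of $C_n$, along a subsequence, lies in $C$.

In (M2), each $C_n$ may be replaced by a dense subset. If $C_n\to C$, then $P_{C_n}g\to P_Cg$ strongly for all $g$. Indeed, there are $e_n\in C_n$ tending to $P_Cg$, and
$$\|P_{C_n}g-e_n\|^2\le\|g-e_n\|^2-\operatorname{dist}^2(g,C_n)\to0.$$

Convergence *away from* $\gamma_0$ means convergence in $H^1(\Omega\setminus(N\cup\gamma_1))^2$ for every closed neighborhood $N$ of $\gamma_0$.

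**Lemma 2.1** *Let $\gamma^n\to\gamma$, $u^n\in K(\gamma^n)$ and $\varepsilon(u^n)\rightharpoonup e$. Then $e=\varepsilon(u)$ with $u\in H$, the fields $u^n$ converge to $u$ weakly away from $\gamma_0$, and*
$$[u]\cdot\nu\ge0\ \text{ on }\gamma_1,\qquad\int_{\gamma_0}[u]\cdot\nu\ge0.\tag{5}$$
*If $u^n=u(\gamma^n)$ for a fixed load, the convergence away from $\gamma_0$ is strong.*

*Proof* Korn's inequality outside thin neighborhoods of $\gamma_0$ gives the limit $u$ and the first condition in (5). Since $\varepsilon(u)=e\in\mathcal E$, we have $u\in H$. For a compact arc $\beta\subset\gamma_1\setminus\gamma_0$, formula (1) yields
$$\int_\beta[u]\cdot\nu=\lim\int_\beta[u^n]\cdot\nu\le\lim\int_{\gamma^n}[u^n]\cdot\nu=\int_\gamma[u]\cdot\nu.$$
Letting $\beta$ exhaust $\gamma_1$ proves the second condition.

For equilibria, take $v=u^n+\zeta(u-u^n)$ in (3), where $0\le\zeta\le1$ is smooth and vanishes near $\gamma_0$. Rellich's theorem gives $\int\zeta\,\sigma(u^n-u):\varepsilon(u^n-u)\to0$, and Korn's inequality completes the proof. □

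We say that the equilibria *converge to* $u\in H$ if $\varepsilon(u(\gamma^n))\rightharpoonup\varepsilon(u)$. By the lemma, this implies strong convergence away from $\gamma_0$.

## 3 Shape Perturbations That Lock the Crack Faces

Let $J$ be the 5-periodic continuation of the polygonal line through
$$(0,0),\ (2,0),\ (2,1),\ (1,1),\ (1,2),\ (4,2),\ (4,1),\ (3,1),\ (3,0),\ (5,0).$$
It is a row of T-shaped teeth. The normal pointing to its upper side takes all four values $(\pm1,0)$, $(0,\pm1)$. To *dovetail* a segment at a small scale $h$ means to replace it by whole periods of a congruent copy of $hJ$, leaving at each end a straight piece of length between $\sqrt h$ and $2\sqrt h$. This multiplies the length by less than 3.

**Lemma 3.1** *Let $R=(0,l)\times(-r,r)$, with coordinates $(x,y)$, and let $J_h$ be a horizontal translate of $hJ$. Suppose that $u_h\in H^1(R\setminus J_h)^2$ have strains bounded in $L^2(R)$ and converge to $u$ weakly in $H^1(R\cap\{|y|>\rho\})^2$ for every $\rho>0$. Suppose also that*
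$$[u_h]\cdot\nu\ge Z_h\cdot\nu\ \text{ on }J_h\cap R,\qquad\|Z_h-Z\|_{L^1(J_h\cap R)}\to0,$$
*where $Z\in C(\bar R)^2$. Then $[u]=Z$ on $(0,l)\times\{0\}$.*

*Proof* Korn's inequality is uniform on the rectangles $(0,l)\times(3h,r)$. So $u_h$ is bounded in $H^1$ there, and $u_h(\cdot,3h)\to u^+$ in $L^2(0,l)$.

Consider one period of $J_h$. Let $Y$ be the cell between this period and the line $y=4h$, let $Y'=Y\cap\{y>3h\}$, and let $\bar u$ be the mean of $u_h$ over $Y'$. The cell is similar to a fixed connected Lipschitz domain. The Korn, Poincaré and trace inequalities therefore give
$$\int_{J_h\cap\partial Y}|u_h^+-\bar u|^2+\int_{Y\cap\{y=3h\}}|u_h-\bar u|^2\le ch\Big(\int_Y|\varepsilon(u_h)|^2+\int_{Y'}|\nabla u_h|^2\Big).$$
The right-hand sides add up to $O(h)$. The same argument applies below $J_h$.

Let $I$ be an edge of one period of $J$, with normal $\nu_I$, and let $I_h$ be the union of its copies in $J_h$. The estimates show that, for $0\le q\in C_c(0,l)$,
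$$\int_{I_h}q(x)\,([u_h]-Z_h)\ \to\ \frac{|I|}5\int_0^lq\,([u]-Z)\,dx.$$
Hence $([u]-Z)\cdot\nu_I\ge0$ for all four normals. □

Let $U_\lambda=\{0<x_1<b,\ |x_2-\varphi(x_1)|<\lambda\}$, where $0<\lambda\le b$ is so small that $\bar U_\lambda\subset\Omega$. The next lemma allows us to use arbitrary crack systems in this strip.

**Lemma 3.2** *Let $S\subset U_\lambda$ be a crack system with $m$ components. There are admissible cracks $\gamma^n$ such that*
$$d(\gamma^n,\gamma)\le c_\gamma\lambda,\qquad|\gamma^n|\le c_\gamma(1+m+|S|),\qquad\mathcal C(\gamma^n)\to\mathcal C(S\cup\gamma_1).$$

*Proof* We first thread almost all of $S$ on one arc. Choose $0=b_0<\dots<b_N=b$ with spacings comparable to $\lambda$. By Sard's theorem and the area formula, we can arrange that the lines $x_1=b_j$ avoid the ends of the arcs of $S$ and cross $S$ transversally, in at most $c|S|/\lambda$ points altogether. These lines divide $U_\lambda$ into boxes of diameter at most $c_\gamma\lambda$. Let $p_0,p_N$ be the ends of $\gamma_0$, and for $0<j<N$ choose $p_j\in U_\lambda\setminus S$ on the line $x_1=b_j$.

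In the $j$th box, draw a polygonal path from $p_{j-1}$ to $p_j$. Join to it, by further polygonal paths, every component of the part of $S$ in that box. Take all paths in general position and of length at most $c_\gamma\lambda$. The number of components in all boxes is at most $m+c|S|/\lambda$. We thus obtain a connected plane graph in each box, and the total length is at most $c_\gamma(1+m+|S|)$.

By deleting arbitrarily short arcs next to vertices, turn each graph into a tree that contains $p_{j-1},p_j$ and otherwise lies in the open box. Let $S'$ be $S$ with small neighborhoods of all vertices removed, so that $S'$ consists of disjoint arcs inside the edges of the trees. We have $K(S'\cup\gamma_1)\subset K(S\cup\gamma_1)$. By (2), $\mathcal C(S'\cup\gamma_1)\to\mathcal C(S\cup\gamma_1)$ as the removed pieces shrink. It is therefore enough to approximate $\mathcal C(S'\cup\gamma_1)$ for fixed $S'$.

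Walk along the $j$th tree from $p_{j-1}$ to $p_j$, going around every side branch on the way. This walk does not cross itself and passes each edge once or twice. Separate the double passages slightly, keep one passage on each arc of $S'$, and make the rest polygonal. Joining the boxes gives a simple arc $S'\cup L\cup\gamma_1$ without cusps, where $L$ is a finite union of segments. It visits the boxes in order, so it satisfies the required bounds on distance and length.

Dovetail the segments of $L$ and call the result $L_h$. For small $h$ the arc remains simple. We claim that
$$\mathcal C(S'\cup L_h\cup\gamma_1)\to\mathcal C(S'\cup\gamma_1).$$
Condition (M1) holds by inclusion. For (M2), let $u_h\in K(S'\cup L_h\cup\gamma_1)$ and $\varepsilon(u_h)\rightharpoonup e$. A simple arc does not disconnect $\Omega$. Korn's inequality away from $L$ thus gives a limit $u\in H(S'\cup L\cup\gamma_1)$ with $\varepsilon(u)=e$, nonpenetrating on $S'\cup\gamma_1$. By Lemma 3.1, $[u]=0$ on $L$. Hence $u\in K(S'\cup\gamma_1)$.

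Finally, for fixed $h$, round off the corners inside small discs without changing $\gamma_1$. As the discs shrink, the cones of these admissible cracks converge to $\mathcal C(S'\cup L_h\cup\gamma_1)$. Here (M1) follows from (2), and (M2) from Korn's inequality away from the corners. A diagonal choice finishes the proof. □

## 4 Shape Perturbations That Prescribe the Opening

We now construct cracks that can open only with a prescribed profile. The idea is to put a thin closed chain of wedges between the faces. When the chain slides, it separates the faces at some places and makes room at others, all in proportion to one parameter.

Let $T$ be a polygonal Jordan domain with sides parallel to the axes and $\bar T\subset U_\lambda$. On $P=\partial T$, let $s$ be the arc length, $\tau$ the unit tangent and $\nu$ the outer normal. Let $a$ be a smooth function on $P$ that vanishes near the vertices and satisfies $\int_Pa=0$. Choose a function $w>0$ on $P$ with
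$$w'=-a.$$

Along each side, use Cartesian coordinates $(s,y)$ in the frame $(\tau,\nu)$. For small $\delta>0$, the graphs $y=\delta w(s)$, prolonged or shortened at the vertices until they meet, form a closed curve $P_\delta$. Let $Q_\delta$ be the channel between $P$ and $P_\delta$. Near each vertex it is an L-shaped corridor of constant width. We cut it there along the diagonal joining the corresponding vertices of $P$ and $P_\delta$.

Carry this out for polygons $T_1,\dots,T_m$ with disjoint closures and for functions $a_1,\dots,a_m$. Let $S_\delta$ be the union of all curves $P$, $P_\delta$ and all diagonals. It is a crack system with $m$ components, and $|S_\delta|\to2\sum|\partial T_i|$. Define
$$M=\Big\{u\in H\Big(\gamma_1\cup\bigcup_i\partial T_i\Big)\ \Big|\ [u]\cdot\nu\ge0\text{ on }\gamma_1;\ \ [u]\cdot\nu\ge t_ia_i\text{ on }\partial T_i\text{ for some }t\in\mathbb R^m\Big\}.$$

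**Lemma 4.1** *As $\delta\to0$, the following statements hold.*

*(i) If $u_\delta\in K(S_\delta\cup\gamma_1)$ and $\varepsilon(u_\delta)\rightharpoonup e$, then $e\in\varepsilon(M)$.*

*(ii) Let $Z\in C_0^\infty(U_\lambda)^2$ vanish near the vertices of $T_i$ and satisfy $Z\cdot\nu\ge a_i$ on $\partial T_i$. Then $\varepsilon(-1_{T_i}Z)$ is a strong limit of elements of $\varepsilon(K(S_\delta\cup\gamma_1))$.*

*Proof* We pass to subsequences freely. Each polygon is treated separately, so we omit the index $i$.

*Step 1: bounds outside the channel.* Write $u_\delta^+$, $v$ and $u_\delta^-$ for $u_\delta$ in the exterior region, in $Q_\delta$ and in $T$. The exterior region is the image of $\Omega\setminus(\gamma_1\cup\bigcup\bar T_i)$ under a map that differs from the identity by $O(\delta)$ in $W^{1,\infty}$. Its Korn and trace constants are therefore uniform, and $u_\delta^+$ is bounded in $H^1$. By (1) and the Cauchy–Schwarz inequality,
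$$\int_{S_\delta}|[u_\delta]\cdot\nu|\le c,\qquad\int_{Q_\delta}|\varepsilon(v)|\le c\delta^{1/2}.\tag{6}$$

Fix $r>0$ such that the sides are longer than $4r$ and $a=0$ within arc length $2r$ of the vertices. On each full cross-section in this range,
$$u^+_{\delta2}(s,\delta w)-u^-_{\delta2}(s,0)=[u_\delta]\cdot\nu\big|_P+[u_\delta]\cdot\nu\big|_{P_\delta}+\int_0^{\delta w}\varepsilon_{22}(v)\,dy.\tag{7}$$
The field $u_\delta^-$ is bounded in $H^1(T)^2$ up to a rigid motion. By (6) and (7), the normal component of this motion is bounded in $L^1$ on an interval of every side. Hence the motion itself is bounded.

We obtain a limit $u$ with $\varepsilon(u)=e$, nonpenetrating on $\gamma_1$, and the traces of $u^\pm_\delta$ converge in $L^2$. By (7), $[u]\cdot\nu\ge0$ within $2r$ of the vertices.

*Step 2: sliding along a side.* Let $I$ be a side with pieces of length $r$ removed at both ends. Integration in $y$ from the straight wall $y=0$, together with (6), gives
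$$\int_I\sup_y|v_2(s,y)|\,ds\le c.\tag{8}$$
For $s\in I$, introduce the flux $\Phi$ and the scaled sliding $\theta$:
$$\Phi(s)=\int_0^{\delta w}v_1\,dy,\qquad\theta(s)=\delta\int_0^1v(s,\delta pw(s))\cdot\xi\,dp,\qquad\xi=(1,\delta pw'(s)).$$
Then
$$w\theta-\Phi=\delta^2ww'\int_0^1pv_2\,dp,\qquad\theta'=\delta\int_0^1\big(\varepsilon(v)\xi\cdot\xi+\delta pw''v_2\big)\,dp.$$
In particular, $w\theta=\Phi$ at the ends of $I$. From (6) and (8),
$$\int_I|w\theta-\Phi|\le c\delta^2,\qquad\int_I|\theta'|\le c\delta^{1/2}.\tag{9}$$

*Step 3: passage through a vertex.* Let $s_0$ be a vertex, and put $\delta_0=\delta w(s_0)$. Choose Cartesian coordinates in which the two legs of the corridor are, locally,
$$\{x<y,\ 0<y<\delta_0\}\quad\text{and}\quad\{y<x,\ 0<x<\delta_0\}.$$
Denote the displacements in these legs by $v^L$ and $v^R$. The sections $s=s_0\pm r$ lie on $x=-r'$ and $y=-r'$, where $r'=r$ or $r'=r-\delta_0$. Let $\hat u$ be the displacement beyond the walls $x=\delta_0$ and $y=\delta_0$. It is either $u_\delta^+$ or $u_\delta^-$.

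For almost every $z\in(0,\delta_0)$, integrate $\varepsilon_{11}$ along $y=z$ and $\varepsilon_{22}$ along $x=z$, from $-r'$ to $\delta_0$. Both lines cross the diagonal at $(z,z)$. The two jumps picked up there add up to $(v^R-v^L)\cdot(1,-1)$, which is nonnegative by nonpenetration. The jumps at the walls are also nonnegative. Therefore
$$v_1(-r',z)+v_2(z,-r')\le\hat u_1(\delta_0,z)+\hat u_2(z,\delta_0)+\int_{-r'}^{\delta_0}\big(|\varepsilon_{11}(t,z)|+|\varepsilon_{22}(z,t)|\big)\,dt.$$
Integrate in $z$. The left-hand side becomes the net flux into the corner. By (6) and the $L^2$ bound on the trace of $\hat u$,
$$\Phi(s_0-r)-\Phi(s_0+r)\le c\delta^{1/2}.\tag{10}$$

By (9) and (10), $\theta$ decreases by at most $c\delta^{1/2}$ when we move forward along $P$ from any point of the intervals $I$ to any other. Since $P$ is closed, there is a number $t_\delta$ such that $|\theta-t_\delta|\le c\delta^{1/2}$ on all these intervals. Thus
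$$\int_I|\Phi-t_\delta w|\le c\delta^{1/2}\quad\text{for every }I.\tag{11}$$

*Step 4: balance of area.* With $n_\delta=(-\delta w',1)$, we have on $I$
$$\Phi'=\int_0^{\delta w}\operatorname{tr}\varepsilon(v)\,dy-v(s,\delta w)\cdot n_\delta+v_2(s,0)\ \ge\ \int_0^{\delta w}\operatorname{tr}\varepsilon(v)\,dy-u_\delta^+\cdot n_\delta+u_{\delta2}^-.$$
Multiply by $0\le q\in C_0^\infty(I)$ and integrate by parts. Using (6), (11) and $w'=-a$, we find
$$\int_Iq\,(u_\delta^+\cdot n_\delta-u^-_{\delta2})\ge t_\delta\int_Iqa-c_q\delta^{1/2}.$$
The left-hand side tends to $\int_Iq\,[u]\cdot\nu$. If $a\not\equiv0$, then $a$ takes both signs, so $t_\delta$ is bounded and we may assume $t_\delta\to t$. If $a\equiv0$, put $t=0$. In both cases $[u]\cdot\nu\ge ta$ on every $I$. Together with Step 1, this proves (i).

*Step 5: proof of (ii).* Put $u_\delta=-Z$ in $T$. In the block of $Q_\delta$ belonging to each side, put
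$$u_\delta=\delta^{-1}\tau-(Z\cdot\nu)(s)\,\nu,$$
where $Z\cdot\nu$ is evaluated on that side and extended by zero. Put $u_\delta=0$ everywhere else. The normal jump vanishes on $P$ and on the diagonals. On $P_\delta$,
$$[u_\delta]\cdot n_\delta=w'+Z\cdot\nu=Z\cdot\nu-a\ge0.$$
The strain in $Q_\delta$ is uniformly bounded, and the area of $Q_\delta$ tends to zero. □

The wedges act only on the normal jump. Placing them along a dovetailed curve determines the whole jump.

**Theorem 4.1** *Let $m\ge0$, and let $z_1,\dots,z_m\in H$ satisfy $[z_i]=0$ on $\gamma_1$ and $\int_\gamma[z_i]\cdot\nu>0$. There are admissible cracks $\gamma^n\to\gamma$ with $|\gamma^n|\le c_\gamma(1+m)$ such that*
$$\mathcal C(\gamma^n)\to C:=\varepsilon\big(K(\gamma_1)+\mathbb R_+z_1+\dots+\mathbb R_+z_m\big).$$

*Proof* The functional $e\mapsto-\int\operatorname{tr}e$ is nonnegative on $\varepsilon(K(\gamma_1))$ and positive at each $\varepsilon(z_i)$. So the coefficients of the generators in any $e\in C$ are bounded by $c\|e\|$, and this remains true under small changes of the $\varepsilon(z_i)$ in $\mathcal E$. It follows that $C$ is closed and depends continuously on these strains. Adding elements of $H_0^1(\Omega)^2$ to the $z_i$ does not change $C$.

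*Step 1: simpler generators.* Fix $\lambda$. By these observations and (2), we may assume that the $z_i$ have compact support in $U_\lambda$. After small distinct vertical translations, their jumps lie on disjoint compact graphs. Enclose these graphs in polygons $T_i$ with disjoint closures in $U_\lambda$, each lying between two step functions. Their perimeters can be kept below $c_\gamma$ while their areas are made arbitrarily small.

Outside $T_i$, the field $z_i$ is the restriction of an element of $H_0^1(U_\lambda)^2$. Approximate this element by $Z_i\in C_0^\infty(U_\lambda)^2$. Then $\varepsilon(Z_i-1_{T_i}Z_i)$ is as close to $\varepsilon(z_i)$ as we wish. It therefore suffices to approximate the cone $C$ with generators
$$z_i=-1_{T_i}Z_i,\qquad\alpha_i:=\int_{\partial T_i}Z_i\cdot\nu>0.$$

*Step 2: the crack systems.* Dovetail all sides of $T_i$ to obtain $T_{i,h}$. Using (2), cut off $Z_i$ near the vertices of $T_{i,h}$, so that the resulting field satisfies
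$$\|Z_{i,h}-Z_i\|_{H^1(\Omega)}+\|Z_{i,h}-Z_i\|_{L^1(\partial T_{i,h})}\le h.$$
Then $\alpha_{i,h}=\int_{T_{i,h}}\operatorname{div}Z_{i,h}$ tends to $\alpha_i>0$. Choose a smooth function $\beta_{i,h}\ge0$ with integral 1, supported inside one of the short straight pieces next to a vertex of $T_i$. On $\partial T_{i,h}$ put
$$a_{i,h}=Z_{i,h}\cdot\nu-\alpha_{i,h}\beta_{i,h}.$$
This function has mean zero and vanishes near the vertices. Let $S_{h,\delta}$ and $M_h$ be the corresponding objects of Lemma 4.1.

By part (ii) of that lemma, every element of $C$ is a strong limit of elements of $\mathcal C(S_{h,\delta}\cup\gamma_1)$, as first $\delta\to0$ and then $h\to0$. By part (i),
$$\liminf_{\delta\to0}\operatorname{dist}\big(e,\mathcal C(S_{h,\delta}\cup\gamma_1)\big)\ge\operatorname{dist}\big(e,\varepsilon(M_h)\big)\qquad\forall e\in\mathcal E.$$

*Step 3: condition (M2) for $\varepsilon(M_h)$.* Let $u_h\in M_h$, with parameters $t_{i,h}$, and let $\varepsilon(u_h)\rightharpoonup e$. Let $\rho_{i,h}$ be the $L^2$ projection of $u_h$ onto the rigid motions on a fixed disc compactly contained in $T_i$. Put $R_h=\sum_i(|t_{i,h}|+|\rho_{i,h}|)$.

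Suppose first that $R_h$ is bounded. Along a subsequence, $t_{i,h}\to t_i$, and $u_h$ converges weakly in $H^1$ away from the curves $\partial T_i$. The limit $u$ has strain $e$ and is nonpenetrating on $\gamma_1$. Lemma 3.1 gives
$$[u]=t_iZ_i\quad\text{on }\partial T_i.\tag{12}$$
Hence $u-\sum t_iz_i\in K(\gamma_1)$. Let $\zeta\in C_0^\infty(U_\lambda)$ equal 1 near $\bar T_i$ and 0 near the other polygons. By (1),
$$t_i\alpha_i=-\int\operatorname{tr}\varepsilon(\zeta u)=-\lim\int\operatorname{tr}\varepsilon(\zeta u_h)=\lim\int_{\partial T_{i,h}}[u_h]\cdot\nu\ge0,$$
because $a_{i,h}$ has mean zero. So $t_i\ge0$, and $e\in C$.

Suppose next that $R_h\to\infty$ along a subsequence, and apply the same argument to $u_h/R_h$. The limit has zero strain. It vanishes in the exterior region and equals a rigid motion $\rho_i$ in $T_i$, with $\sum(|t_i|+|\rho_i|)=1$. By (12), $-\rho_i=t_iZ_i$ on $\partial T_i$. Integrating the normal component gives $t_i\alpha_i=0$. Thus $t_i=0$ and $\rho_i=0$ for all $i$, a contradiction.

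Steps 2 and 3 give sequences $h_n,\delta_n$ with $\mathcal C(S_{h_n,\delta_n}\cup\gamma_1)\to C$. These systems lie in $U_\lambda$, have $m$ components and have length at most $c_\gamma m$. Lemma 3.2 and a diagonal choice with $\lambda\to0$ complete the proof. □

## 5 Limit Laws on the Crack

In this section the whole crack is varied, so that $\mu=0$ and $K(\gamma_1)=H_0^1(\Omega)^2$.

Let $\mathcal J=\{[u]\mid u\in H\}=H^{1/2}_{00}(\gamma)^2$ be the space of jumps. For $v\in\mathcal J$, let $Ev\in H$ be the field with jump $v$ that is $B$-orthogonal to $H_0^1(\Omega)^2$. We give $\mathcal J$ the Hilbert norm $\|v\|=\|\varepsilon(Ev)\|$, and we put $\alpha(v)=\int_\gamma v\cdot\nu$.

Denote by $\mathcal F$ the class of convex, lower semicontinuous functionals $\Psi:\mathcal J\to[0,+\infty]$ such that
$$\Psi(0)=0,\qquad\Psi(tv)=t^2\Psi(v)\ \text{ for }t>0,\qquad\Psi(v)=+\infty\ \text{ if }\alpha(v)<0.$$
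A sequence $\gamma^n\to\gamma$ *generates* $\Psi\in\mathcal F$ if, for every load, the equilibria converge to the unique solution of
$$\min_{u\in H}\big\{\Pi(u)+\Psi([u])\big\}.\tag{13}$$
The minimal energies then converge too, since by homogeneity each equals $-\frac12\int f\cdot u$ at the minimizer.

**Theorem 5.1** *Every sequence of admissible cracks $\gamma^n\to\gamma$ has a subsequence that generates some $\Psi\in\mathcal F$. Conversely, every $\Psi\in\mathcal F$ is generated by a sequence of admissible cracks.*

*Proof* Let $F_n(e)=\frac12\|e\|^2$ on $\mathcal C(\gamma^n)$, and $F_n=+\infty$ elsewhere. These functionals are equicoercive on a separable Hilbert space. Hence a subsequence $\Gamma$-converges, in the sequential sense for the weak topology, to a lower semicontinuous functional $F$ [15, Chap. 8]. Put $\tilde\Psi=F-\frac12\|\cdot\|^2$. Then
$$\tilde\Psi(e)\le\liminf\tfrac12\|e_n-e\|^2\qquad\text{whenever }e_n\in\mathcal C(\gamma^n),\ e_n\rightharpoonup e.$$
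If $\tilde\Psi(e)<\infty$, some such sequence satisfies $\frac12\|e_n-e\|^2\to\tilde\Psi(e)$.

Taking convex combinations and positive multiples of these sequences shows that $\tilde\Psi$ is convex and positively 2-homogeneous. It is nonnegative, strongly lower semicontinuous and zero at zero. It is invariant under addition of $\varepsilon(H_0^1(\Omega)^2)$, because every $\mathcal C(\gamma^n)$ is. By Lemma 2.1, it is finite only at strains $\varepsilon(u)$ with $u\in H$ and $\alpha([u])\ge0$. Thus $\tilde\Psi(\varepsilon(u))=\Psi([u])$ for some $\Psi\in\mathcal F$. The minimizers of $F_n-(g_f,\cdot)$ converge weakly to the minimizer of $F-(g_f,\cdot)$. This proves the first assertion.

For the converse, we store the energy $\Psi$ in oscillations of the jump. This is a version for cones of Halmos's dilation of positive contractions to projections [16].

Let $\Psi\in\mathcal F$ and $p=\sqrt{2\Psi}$. The function $p$ is positively homogeneous and has closed convex sublevel sets, so its epigraph is a closed convex cone. Choose a dense sequence $(v_i,s_i)$ in this epigraph, and choose $\omega\in\mathcal J$ with $\alpha(\omega)=1$. For each $n$, take an orthonormal pair $y_n,y_n'\in\ker\alpha$ orthogonal to $\omega,v_1,\dots,v_n$ and to the first $n$ vectors of an orthonormal basis of $\mathcal J$. Then $y_n\rightharpoonup0$ and $y_n'\rightharpoonup0$. Let $D_n$ be the convex cone generated by
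$$v_{i,n}=v_i+s_iy_n+n^{-1}y_n'+n^{-2}\omega,\qquad1\le i\le n.$$
Note that $\alpha(v_{i,n})>0$.

Every $v^n\in D_n$ has the form
$$v^n=V_n+S_ny_n+R_n(y_n'+\omega/n),\qquad p(V_n)\le S_n,$$
and then
$$\|v^n\|^2=\|V_n+R_n\omega/n\|^2+S_n^2+R_n^2.$$
If $v^n\rightharpoonup v$, the numbers $S_n$ and $R_n$ are bounded, so $V_n\rightharpoonup v$. Consequently,
$$\liminf\tfrac12\|v^n\|^2\ge\tfrac12\|v\|^2+\Psi(v).$$
On the other hand, for fixed $i$ we have $v_{i,n}\rightharpoonup v_i$ and $\|v_{i,n}\|^2\to\|v_i\|^2+s_i^2$.

For $u_0\in H_0^1(\Omega)^2$, the energy splits as
$$\Pi(u_0+Ev)=\Pi(u_0)+\tfrac12\|v\|^2-\int f\cdot Ev.$$
By the density of the pairs $(v_i,s_i)$, the upper limit of the minima of $\Pi$ over $H_0^1(\Omega)^2+ED_n$ is at most the minimum in (13). By the lower bound just proved, the minimizers converge weakly to the solution of (13).

Theorem 4.1 applies to each cone $C_n=\varepsilon(H_0^1(\Omega)^2+ED_n)$. Let $(g_j)$ be dense in $\mathcal E$, and choose admissible cracks with
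$$d(\gamma^n,\gamma)\le\frac1n,\qquad\|P_{\mathcal C(\gamma^n)}g_j-P_{C_n}g_j\|\le\frac1n\quad(j\le n).$$
Projections are 1-Lipschitz, so $P_{\mathcal C(\gamma^n)}g-P_{C_n}g\to0$ for every $g\in\mathcal E$. By (4), these cracks generate $\Psi$. □

*Remark 5.1* The class $\mathcal F$ contains the indicator functions of the following cones:

- $\{0\}$, a healed crack;
- $\{v\cdot\nu=0\}$, faces that slide but cannot separate;
- $\{\alpha(v)=0\}$, a crack filled with an incompressible fluid;
- $\{\alpha(v)\ge0\}$.

In the last case, the limit is the classical traction-free solution whenever that solution has nonnegative total opening, even if its faces overlap. A spring energy $\int_\gamma|v|^2$ can be added to any of these laws.

## 6 Optimal Control of the Crack Shape

We now fix one load $f$ and allow any $\mu\in[0,1)$. Let $\mathcal R_\mu$ be the set of all $u\in H$ that satisfy (5) and the two conditions
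$$B(u,w)\ge\int_\Omega f\cdot w\quad\text{for all }w\in H\text{ with }[w]=0\text{ on }\gamma_0,\ \ [u+w]\cdot\nu\ge0\text{ on }\gamma_1,\tag{14}$$
$$B(u,u)\le\int_\Omega f\cdot u.\tag{15}$$
Condition (14) says that $u$ is in equilibrium once its jump on $\gamma_0$ is given. Condition (15) says that this part of the crack supplies no work to the body.

**Theorem 6.1** *A field $u\in H$ is a limit of equilibria for admissible cracks $\gamma^n\to\gamma$ if and only if $u\in\mathcal R_\mu$. In that case the cracks can be chosen with $|\gamma^n|\le c_\gamma$.*

*Proof* Let $u^n=u(\gamma^n)$ converge to $u$. Lemma 2.1 gives (5). The identity $B(u^n,u^n)=\int f\cdot u^n$ and weak lower semicontinuity give (15).

Let $w$ be as in (14). The fields $\chi_kw$ satisfy the same restrictions, so by (2) we may assume that $w$ vanishes near $\gamma_0\cap\gamma_1$. Then $w=w_0+w_1$, where $w_0\in H_0^1(\Omega)^2$ and $w_1$ vanishes near $\gamma_0$. Choose a smooth $0\le\zeta\le1$ that vanishes near $\gamma_0$ and equals 1 on the support of $w_1$. Insert
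$$v=u^n+w_0+\zeta(u+w_1-u^n)$$
into (3). Strong convergence away from $\gamma_0$ gives (14).

Conversely, let $u\in\mathcal R_\mu$. If $[u]=0$ on $\gamma_0$, then $u$ minimizes $\Pi$ over $K(\gamma_1)$, and Theorem 4.1 with $m=0$ applies. Assume therefore that $[u]\not\equiv0$ on $\gamma_0$, and put
$$\ell(w)=\int f\cdot w-B(u,w),\qquad\beta=\ell(u)^{1/2}.$$
The number $\beta$ is real by (15), and $\ell\le0$ on $K(\gamma_1)$ by (14).

Let $\chi_k$ be the cutoffs (2) at $\gamma_0\cap\gamma_1$. Choose $u_k^1\in K(\gamma_1)$ with jump $\chi_k[u]$ on $\gamma_1$. Both $u^1_k$ and $-u_k^1$ are allowed in (14), so $\ell(u_k^1)=0$.

Fix a compact arc in the interior of $\gamma_0$. Take $\omega\in\mathcal J$ with $\alpha(\omega)=1$ and an orthonormal sequence $y_k\in\ker\alpha$, all supported in this arc. Define
$$\tilde u_k=\chi_ku+\beta Ey_k+c_kE\omega,\qquad z_k=\tilde u_k-u_k^1.$$
By (5), we can choose $c_k\to0$ such that $\alpha([z_k])>0$. Also $[z_k]=0$ on $\gamma_1$. We have
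$$\tilde u_k\rightharpoonup u,\qquad B(\tilde u_k,\tilde u_k)\to B(u,u)+\beta^2.$$
Hence the functionals $\ell_k(w)=\int f\cdot w-B(\tilde u_k,w)$ satisfy $\ell_k(\tilde u_k)\to0$.

Let $U_k=w_k+t_kz_k$, with $w_k\in K(\gamma_1)$ and $t_k\ge0$, minimize $\Pi$ over $K(\gamma_1)+\mathbb R_+z_k$. These minimizers are bounded in $H$. On $\gamma_0$ we have $[U_k]=t_k[\tilde u_k]$, and $[\tilde u_k]\to[u]\ne0$ in $L^2(\gamma_0)^2$. So $t_k$ is bounded, and so is
$$W_k:=U_k-t_k\tilde u_k=w_k-t_ku_k^1\in H(\gamma_1).$$
Moreover, $\ell(W_k)=\ell(w_k)\le0$.

Let $\zeta\in C_0^\infty(\Omega)$ equal 1 near $\gamma_1$ and 0 near the chosen arc. Then $(1-\zeta)W_k\in H_0^1(\Omega)^2$, so
$$B(Ey_k,W_k)=B(Ey_k,\zeta W_k)\to0.$$
Here we used that $Ey_k\rightharpoonup0$ solves the homogeneous elasticity system near the support of $\zeta$, and therefore converges strongly there. It follows that $\limsup\ell_k(W_k)\le0$. Testing the variational inequality for $U_k$ with $\tilde u_k$ now gives
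$$B(U_k-\tilde u_k,U_k-\tilde u_k)\le\ell_k(U_k-\tilde u_k)=\ell_k(W_k)+(t_k-1)\ell_k(\tilde u_k)\le o(1).$$
Thus $U_k\rightharpoonup u$. Finally, Theorem 4.1 with $m=1$ and (4) provide cracks $\gamma^k$ with $|\gamma^k|\le c_\gamma$, $d(\gamma^k,\gamma)\le1/k$ and $\|\varepsilon(u(\gamma^k))-\varepsilon(U_k)\|\le1/k$. □

From now on, let $\mu>0$ and $\varphi=0$ on $[1-\mu,1]$. Denote by $G(\gamma')\le0$ the derivative of the minimal energy with respect to a straight extension of $\gamma'$ at the tip $(1,0)$. The energy release rate is $-G$. By [5, formula (70)] and [6], $G(\gamma')=\mathcal G(u(\gamma'))$, where
$$\mathcal G(u)=\int\Big\{\tfrac12\sigma_{ij}(u)\varepsilon_{ij}(u)\eta_{,1}-\sigma_{ij}(u)u_{i,1}\eta_{,j}\Big\}.\tag{16}$$
Here $\eta$ is any smooth cutoff that equals 1 near the tip and is supported in a disc where $f=0$ and the crack is straight. We take the radius at most $\mu/2$.

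By Lemma 2.1, convergence of the equilibria to $u$ implies $G(\gamma^n)\to\mathcal G(u)$. In particular, on $\mathcal R_\mu$ the functional $\mathcal G$ is nonpositive and independent of $\eta$. Since the strains of the equilibria are bounded, every sequence $\gamma^n\to\gamma$ has a subsequence along which the equilibria converge. Theorem 6.1 therefore gives the relaxed control problem.

**Corollary 6.1** *The limits of $G(\gamma^n)$ along admissible cracks $\gamma^n\to\gamma$ form exactly the set $\mathcal G(\mathcal R_\mu)$. Moreover,*
$$\lim_{\lambda\to0}\ \sup\{G(\gamma')\mid d(\gamma',\gamma)\le\lambda\}=\max_{u\in\mathcal R_\mu}\mathcal G(u).\tag{17}$$
*Both statements remain true under the length bound of Theorem 6.1.*

We finish by solving (17) for a short tip piece. Let $u_*\in H_0^1(\Omega)^2$ be the equilibrium of the body without a crack. It is smooth near $\gamma$.

**Theorem 6.2** *Let $A$ be isotropic, let $\varphi=0$ near $x_1=1$, and let $f$ be a load. There is $\mu_0>0$ such that the following holds for $0<\mu<\mu_0$.*

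*(i) If $\sigma(u_*)\nu=-p\nu$ on $\gamma$ with a constant $p\ge0$, then $\mathcal R_\mu=\{u_*\}$ and $\mathcal G(u_*)=0$.*

*(ii) Otherwise there are $c_1,c_2>0$, independent of $\mu$, such that*
$$[-c_1/\mu,\,0]\subset\mathcal G(\mathcal R_\mu)\subset[-c_2/\mu,\,0].$$

*In both cases the maximum in (17) is zero.*

*Proof* By (14), each $u\in\mathcal R_\mu$ equals $u_*+Ev$ with $v=[u]$. For fields of this form, Green's formula turns (15) into
$$\|v\|^2\le\int_\gamma\sigma(u_*)\nu\cdot v.\tag{18}$$
In case (i), conditions (5) and (18) force $v=0$. The set $\mathcal R_\mu$ is not empty, so it equals $\{u_*\}$. Shrinking the support of $\eta$ gives $\mathcal G(u_*)=0$.

In case (ii), the second inclusion follows from (16). Indeed, (15) bounds $u$ in $H$ independently of $\mu$, and we can take $|\nabla\eta|\le c/\mu$.

For the first inclusion, note that the linear functional on the right of (18) is not a nonpositive multiple of $\alpha$. So both functionals are positive at some smooth jump $v_0$ supported away from the ends of $\gamma$. After multiplying $v_0$ by a small factor, (18) is strict at $v_0$. We shall modify $v_0$ near the tip.

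Put $\xi=(x_1-1)/\mu$. For $V\in H^{1/2}(\mathbb R)^2$ supported in $[-3,0]$, let $V_\mu(x_1)=V(\xi)$. Rescaling a compactly supported extension of $V$ shows that, for small $\mu$,
$$V_\mu\in\mathcal J,\qquad\|V_\mu\|\le c\|V\|_{H^{1/2}}.$$

In the isotropic plane, the double layer potential with jump $V$ across a straight line has traction $-\kappa\Lambda V$ on that line [17]. Here $\kappa>0$ is a material constant and
$$\Lambda V(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{V'(t)}{\xi-t}\,dt.$$
The field $EV_\mu$ differs from the double layer potential of $V_\mu$ by a smooth solution in $\Omega$, whose boundary data are of order $\mu\|V\|_{L^1}$. Hence the traction of $u=u_*+E(v_0+V_\mu)$ on $\gamma_1$ is
$$\sigma(u)\nu=g-\frac\kappa\mu\Lambda V+R_\mu V,\qquad-1<\xi<0.\tag{19}$$
The traction $g$ of $u_*+Ev_0$ is bounded uniformly in $\mu$. The operator $R_\mu$ is linear, and $\|R_\mu V\|_{L^\infty}\le c\mu\|V\|_{L^1}$.

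We need three auxiliary objects. First, let $\psi\in C_0^\infty(-3,-2)$ be nonnegative and nonzero. Then $\Lambda\psi\le-c<0$ on $[-1,0]$.

Second, let $\Theta$ be the function $\max(-\xi,0)^{1/2}$, cut off smoothly within $(-3,-2)$. Since $\mathrm{p.v.}\int_0^\infty t^{-1/2}(t-x)^{-1}dt=0$ for $x>0$, the function $\Lambda\Theta$ is bounded on $(-1,0)$.

Third, there is a bounded linear map $\mathcal S:L^4(-1,0)\to W_0^{1,4}(-2,0)$ with $\Lambda\mathcal Sh=h$ on $(-1,0)$. To see this, recall that the finite Hilbert transform
$$W\mapsto h=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{W(t)}{\xi-t}\,dt$$
is an isomorphism of $L^4(-1,1)$ onto the subspace where $\int h\,(1-\xi^2)^{-1/2}=0$ [18]. Furthermore, $\int W=\int\xi h\,(1-\xi^2)^{-1/2}$. Shift the interval to $(-2,0)$, extend $h$ from $(-1,0)$ by a bounded linear rule so that both weighted integrals vanish, and let $\mathcal Sh$ be the primitive of $W$ vanishing at both ends.

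For $|k|\le1$, we now take
$$V=(k\Theta+\mathcal Sh,\ -L\mu\psi),$$
where the constant $L$ is so large that $g_2+\kappa L\Lambda\psi\le-1$ on $(-1,0)$ for all small $\mu$. By (19), the tangential traction vanishes on $\gamma_1$ if
$$h=-k\Lambda\Theta+\frac\mu\kappa\big(g_1+(R_\mu V)_1\big).$$
For small $\mu$, the right-hand side is a contraction in $h\in L^4(-1,0)$. Its fixed point gives $\|V\|_{H^{1/2}}\le c(|k|+\mu)$.

For small $\mu$, the normal traction on $\gamma_1$ is then negative, and the normal jump there is zero. Green's formula gives (14), first for $w$ vanishing near the ends of $\gamma_1$ and then in general by (2). The inequalities $\alpha(v)>0$ and (18) are strict at $v_0$, so they persist for $|k|\le k_0$ and $\mu<\mu_0$, with $k_0>0$ independent of $\mu$. Thus $u\in\mathcal R_\mu$.

Near the tip, $u=k\mu^{-1/2}U_{II}+u'$. Here $U_{II}$ is the classical sliding-mode field, homogeneous of degree $1/2$, with jump $((1-x_1)^{1/2},0)$ behind the tip. The remainder $u'$ is a smooth field plus a double layer potential with density in $H^1(\mathbb R)^2$. It is therefore locally in $H^{3/2}$ on each side of the line, and $\nabla u'\in L^4$. The integral of $|\nabla u'|^2$ over the disc of radius $r$ about the tip is thus $o(r)$.

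Use in (16) a cutoff rescaled to this disc, and let $r\to0$. All terms containing $u'$ vanish in the limit, and we obtain
$$\mathcal G(u)=\frac{k^2}\mu\,\mathcal G(U_{II}).$$
By Irwin's formula [19], $\mathcal G(U_{II})$ is a negative material constant. Letting $k$ run through $[0,k_0]$ proves the first inclusion. □

## 7 Conclusions and Further Remarks

In plane linear elasticity, and for loads vanishing near the reference crack, the uniform limits of a single frictionless crack are exactly the laws in $\mathcal F$. For one load, the reachable states are described by equilibrium, contact on the fixed part, the sign of the total opening on the varied part, and the work inequality (15). In an isotropic body with a short fixed tip piece, arbitrarily close shapes of bounded length make the Griffith load for straight growth at that tip arbitrarily large. This statement does not concern growth from other points of the crack.

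The wedges slide by an amount of order $1/\delta$, and some concentration of this kind is unavoidable if the limit faces are to overlap. Indeed, for $u^n\in K(\gamma^n)$ the distribution $\operatorname{div}u^n-\operatorname{tr}\varepsilon(u^n)$ is nonnegative in $\Omega$. If $u^n\to u$ also in $L^1(\Omega)^2$, this passes to the limit and gives $[u]\cdot\nu\ge0$ almost everywhere on $\gamma$. Our theorems are thus statements about the geometrically linear model, and we make no claim for finite deformations.

The length bounds were proved for a single load and for the finitely generated cones of Theorem 4.1, but not for a general law in $\mathcal F$. It remains open which laws are generated by cracks of bounded length, which are generated by graphs, and what the closure is in three dimensions.
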